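# Beyond Trees: Linear Sample Complexity for Learning Hidden Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical tree on $n$ points can be PAC-learned from $O(n)$ labeled tuples, although there are $2^{\Theta(n\log n)}$ such trees. We show that this is a case of a general law. Place the points in an unknown structure, of any size, from a class of bounded merge-width, and label their $k$-tuples by fixed first-order formulas. Then the Natarajan dimension is $O(n)$ and the Littlestone dimension is $O(n\log n)$. This covers trees, planar and minor-free graphs, and all classes of bounded clique-width, twin-width or expansion. For subgraph-closed classes, and for hereditary classes of ordered graphs, the condition is also necessary. The proof shows that every such labeling can be read, with error $\epsilon$, from a random embedding in $O(\log\frac1\epsilon)$ dimensions.

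## 1 Introduction

Many data sets are organized by a structure that cannot be observed directly, such as a taxonomy, an evolutionary network or a ranking. What can be collected are labels of small tuples. An annotator may say which of three images is the odd one out, or an experiment may show how four species are related. We ask how many such labels are needed to predict further ones, when the tuples come from an arbitrary distribution.

For many kinds of structure there are $2^{O(n\log n)}$ possible labelings, so a union bound gives $O(n\log n)$ samples. Sometimes this is tight: the spanning subgraphs of an $n$-vertex hypercube have VC dimension $\frac12 n\log_2 n$. Avdiukhin et al. (2023) proved that for hierarchical trees the logarithm disappears. Triplet labels have Natarajan dimension $n-2$, so a constant number of labels per point suffices. In online learning, they showed, the logarithm remains.

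Their proof analyzes when a set of triplet constraints is contradictory, and is specific to those constraints. This leaves a basic question: *which hidden structures, and which kinds of labels, can be learned from a constant number of labels per point?*

### 1.1 Our Results

Our answer uses *merge-width* (Dreier and Toruńczyk, 2025). Informally, a structure has small merge-width if it can be built by merging clusters while each element interacts with only a few clusters at a time.

**PAC learning.** Our main result holds for every arity and every first-order labeling rule. The rule may refer to arbitrarily many hidden elements, just as a triplet label refers to the internal nodes of a tree.

**Theorem 1.1** (Informal version of Theorem 5.2). *Let $n$ points lie in an unknown structure from a class of bounded merge-width, and let their $k$-tuples be labeled by fixed first-order formulas. Then the Natarajan dimension is $O(n)$.*

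Rooted triplets, hierarchically labeled $k$-tuples and unrooted quartets are special cases. So are adjacency in a graph of bounded twin-width, patterns of short paths in a planar graph, and the triplets displayed by a phylogenetic network of bounded treewidth.

In two broad settings, the theorem reaches the exact boundary.

**Theorem 1.2** (Informal version of Theorem 5.3). *A subgraph-closed class has linear dimension for all formulas if and only if it has bounded expansion. A hereditary class of ordered graphs has linear dimension for all formulas if it has bounded twin-width, and quadratic dimension for some formula otherwise.*

**Online learning.** The Littlestone dimension is $O(n\log n)$ (Theorem C.1). Table 1 summarizes the bounds.

| Setting | Bound for a fixed class and fixed formulas |
|---|---|
| PAC realizable | $O\big((n\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ samples |
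| PAC agnostic | $O\big((n+\log\frac1\delta)/\epsilon^2\big)$ samples |
| Online realizable | $O(n\log n)$ mistakes |
| Online agnostic | $O(\sqrt{Tn\log n})$ regret |

*Table 1. By the lower bounds of Avdiukhin et al. for triplets, every row is tight in general, except possibly for the factor $\log\frac1\epsilon$.*

These bounds are information-theoretic, and their constants grow very quickly with the formulas. We do not claim efficient algorithms. Finding a consistent hypothesis is NP-hard already for quartets (Steel, 1992).

### 1.2 Our Techniques

Writing down the order of the merges takes $\Theta(n\log n)$ bits, so a direct encoding cannot give a linear bound. We represent the labeling by $O(1)$ *real numbers* per point.

**Meeting times.** As clusters merge, each pair of points comes into contact at some time. We show that a $k$-ary label is determined by comparisons among a constant number of pairwise times of this kind (Section 4).

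**Random dendrograms.** Meeting times need not form an ultrametric. Our main technical result is that they can still be recovered from trees (Section 3). We construct a random dendrogram, together with a constant number of trees that certify its answers. A certified answer is never too small, and each pair gets the exact answer with constant probability.

**Counting.** A dendrogram can be placed on the real line so that comparing two heights becomes a quadratic inequality. Warren's bound on sign patterns then finishes the proof (Section 5).

### 1.3 Related Work

The closest results are the linear bounds of Avdiukhin et al. (2023) for rooted trees and of Arvanitakis et al. (2026) for quartets. The latter embeds the tree and applies Warren's theorem. Our counting step follows that approach, which Alon et al. (2024) also used for contrastive learning.

Grohe and Turán (2004) and Adler and Adler (2014) bound the VC dimension of definable concepts over a *known* structure with a few unknown parameters. Here the whole structure is unknown.

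For graphs of bounded twin-width (Bonnet et al., 2022), counting gives dimension $O(n\log n)$ (Bonnet et al., 2021). Linear bounds can be derived when labels reduce to equality tests. Such reductions are known for bounded expansion (Dvořák et al., 2013) and for graphs of bounded twin-width without large half-graphs (Harms et al., 2022). They cannot express a linear order. To our knowledge, the linear bound is new even for adjacency in general graphs of bounded twin-width.

We borrow several ideas. Tracking logical types along a sequence of merges comes from Bonnet et al. (2022), Gajarský et al. (2022), and Dreier and Toruńczyk (2025). The gluing in Appendix A is akin to the delayed substitutions of Bourneuf and Thomassé (2025) and Bonnet et al. (2024a). The seniority order in Appendix B is a standard device from automata determinization (Safra, 1988).

## 2 Preliminaries

**Structures.** Fix a finite set $\Sigma$ of colors. A *structure* on a finite set $U$ gives a color to every element and to every ordered pair of distinct elements. First-order formulas may test colors and equality and quantify over $U$. The *rank* of a formula is its quantifier depth. We take classes of structures to be closed under isomorphism and under recoloring of elements.

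**Definition 2.1** (Merge-width, after Dreier and Toruńczyk). A *construction sequence* starts with the partition of $U$ into singletons and with all pairs unresolved. Each step does one of the following:

- It merges two parts.
- It picks parts $P,P'$, possibly equal, such that all unresolved pairs in $P\times P'$ have the same color, and resolves these pairs.

At the end all pairs are resolved. Let $\mathrm{dist}_t$ be the distance in the undirected graph of pairs resolved after $t$ steps. The *radius-$\rho$ width* is the largest number of time-$t$ parts that meet a $\mathrm{dist}_t$-ball of radius $\rho$, over all $t$. A class has *bounded merge-width* if for every $\rho$ there is $w$ such that each member has a sequence of radius-$\rho$ width at most $w$.

**Example.** The ancestor relation of a rooted tree has width at most $2$ at every radius. Working upward, join the finished subtrees of a node one at a time, and then the node itself. Before each merge, resolve the pairs between the two parts.

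Structures of bounded twin-width have bounded merge-width: before each contraction, resolve the pairs that are about to lie within one part or between two inhomogeneous parts. Classes of bounded expansion also have bounded merge-width (Dreier and Toruńczyk, 2025).

**Definition 2.2.** Let $\mathcal C$ be a class, let $\Phi=(\varphi_1,\dots,\varphi_\ell)$ be formulas with $k$ free variables, and let $|V|=n$. Each $G\in\mathcal C$ whose domain contains $V$ labels the $k$-tuples of distinct points of $V$ by the truth values of $\Phi$. We write $H_{\mathcal C,\Phi}(V)$ for the set of these labelings.

**Sample complexity.** A set of inputs is *N-shattered* if each input can be given two distinct labels so that every choice between them is realized by some hypothesis. The Natarajan dimension $\mathrm{NDim}$ is the largest size of such a set. For two labels it is the VC dimension.

**Lemma 2.3** (Ben-David et al., 1995). *For a constant number of labels and $\mathrm{NDim}=d$, the sample complexity is $O((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ in the realizable case and $O((d+\log\frac1\delta)/\epsilon^2)$ in the agnostic case.*

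**Lemma 2.4** (Warren, 1968). *Any $m\ge N$ real polynomials of degree at most $2$ in $N$ variables have at most $(8em/N)^N$ sign patterns in $\{-,+\}^m$.*

## 3 Meeting times

This section isolates the combinatorial core of the problem.

**Definition 3.1** (System). A *system* with horizon $L$ consists of disjoint finite sets $X,Y$ and the following data.

- For each time $0\le t<L$, there are partitions of $X$ and of $Y$ into *classes*, which coarsen as $t$ grows. We write $[v]_t$ for the class of $v$.
- There is a set of *cells* $(t,A,B)$, where $A\subseteq X$ and $B\subseteq Y$ are time-$t$ classes.
- There is a set of *marks* $(t,A)$, where $A\subseteq X$ is a time-$t$ class.

Let $\Gamma_t$ be the bipartite graph formed by the sets $A\times B$ over all cells of time at most $t$. The system has *width* at most $W$ if, for every $t$, each radius-$2$ ball of $\Gamma_t$ meets at most $W$ time-$t$ classes. The *meeting time* of $a\in X$ and $b\in Y$ is
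$$\theta(a,b)=\min\{t:\ ab\in\Gamma_t\text{ and }(t,[a]_t)\text{ is a mark}\},\qquad \min\emptyset=\infty .$$

If every class is marked, $\theta(a,b)$ is the time of the first cell containing $(a,b)$.

**Definition 3.2** (Guarded dendrogram). All trees below are rooted and have leaf set $X\cup Y$.

- A *dendrogram* is a tree whose internal nodes have nonnegative integer heights that weakly increase toward the root.
- A *guard* is a tree with ordered children in which some internal nodes are *open*. A pair $(a,b)$ *passes* it if $a$ is left of $b$ and $\mathrm{LCA}(a,b)$ is open.

A *guarded dendrogram* $g$ is a dendrogram with a list of guards. Its value $g(a,b)$ is the height of $\mathrm{LCA}(a,b)$ in the dendrogram if $(a,b)$ passes all guards, and $\infty$ otherwise.

**Theorem 3.3.** *Every system of width at most $W$ has a random guarded dendrogram $g$ with $4W+1$ guards such that, for all $a\in X$ and $b\in Y$,*
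$$g(a,b)\ge\theta(a,b)\ \text{ always},\qquad \Pr[g(a,b)=\theta(a,b)]\ge(96W^2)^{-2W}.$$

The full proof is in Appendix A. We cluster the vertices by the classes of the two ends of their *first edge*. This gives a binary tree. Across each split of the tree, the vertices on one side lose the class of their first neighbor, so the pairs across the split form a simpler system.

We solve these simpler systems by induction. A vertex may belong to many of them, and their solutions must be packed into a constant number of trees. The width bound shows that, for a given vertex and split, only $O(W^2)$ higher splits interfere. After a random thinning, the remaining solutions nest inside one another.

## 4 From formulas to meeting times

Meeting times of pairs suffice to evaluate formulas of any arity.

**Theorem 4.1.** *Let $\mathcal C$ have bounded merge-width, and let $\varphi$ have $k\ge2$ free variables. There are constants $N,W$ and a Boolean function $\Lambda$ with the following property. For every $G\in\mathcal C$ there are $N$ systems of width at most $W$, in which $X$ and $Y$ are copies of the domain of $G$. Their meeting times $\theta_1,\dots,\theta_N$ are such that, for distinct $a_1,\dots,a_k$, the truth value of $\varphi(a_1,\dots,a_k)$ is $\Lambda$ applied to the outcomes of the comparisons*
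$$\theta_l(a_i,a_j)<\theta_{l'}(a_{i'},a_{j'}),\qquad l,l'\in[N],\ i\ne j,\ i'\ne j'.$$

The full proof is in Appendix B. At time $0$ the entries of a tuple are far apart, and they gradually come together. When two groups meet, a bounded table gives the type of their union from their separate types.

Between two meetings, the type of a group may be updated arbitrarily often. We store types in numbered slots so that the group changes slots only a bounded number of times. Marks record when these changes happen.

## 5 PAC-learning and Natarajan Dimension

We first turn Theorems 3.3 and 4.1 into an embedding.

**Theorem 5.1.** *Let $\mathcal C$ have bounded merge-width, and let $\varphi$ have $k\ge2$ free variables. For every $n$ and $0<\epsilon<\frac12$ there are $D=O(\log\frac1\epsilon)$ and a Boolean function $\Psi$ of the signs of $O(D^2)$ polynomials of degree at most $2$ on $(\mathbb R^D)^k$, with the following property. For every $h\in H_{\mathcal C,\varphi}(V)$ there is a random map $f:V\to\mathbb R^D$ such that, for all distinct $a_1,\dots,a_k$,*
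$$\Pr\big[\Psi(f(a_1),\dots,f(a_k))=h(a_1,\dots,a_k)\big]\ge1-\epsilon .$$
*None of the polynomials vanishes on these inputs, and the constants depend only on $\mathcal C$ and $\varphi$.*

*Proof.* Apply Theorem 4.1 to a structure that defines $h$. For each of the $N$ systems, draw $\lceil(96W^2)^{2W}\ln(Nk^2/\epsilon)\rceil$ independent guarded dendrograms from Theorem 3.3. Estimate the meeting time by their minimum. For a fixed tuple, all estimates are exact with probability at least $1-\epsilon$. Let $\Psi$ apply $\Lambda$ to the estimates.

It remains to express the guards and the height comparisons by polynomials. Restrict every tree to the $2n$ leaves that are copies of points of $V$.

For a guard, give each leaf two coordinates. The first is its position from left to right. The second is its position after the order of children is reversed at every open node. Then $(a,b)$ passes exactly when $a$ precedes $b$ in the first coordinate and follows $b$ in the second.

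For a dendrogram and $t\ge0$, group two leaves together if their LCA has height less than $t$. Number the groups from $0$, and let $c_t(v)<2n$ be the number of the group of $v$. Put $B=100n^2$ and $x_v=\sum_t c_t(v)B^t$. If $\mathrm{LCA}(v,v')$ has height $t$, then the highest digit in which $x_v$ and $x_{v'}$ differ is digit $t$. Therefore
$$\tfrac12B^t\le|x_v-x_{v'}|\le4nB^t .$$
Now take any other pair $(u,u')$, in the same or another dendrogram. The polynomial $(x_u-x_{u'})^2-100n^2(x_v-x_{v'})^2$ is positive if $(u,u')$ has the strictly larger height, and negative otherwise.

Let $f(a)$ list all coordinates of both copies of $a$. ∎

We can now prove the main result.

**Theorem 5.2.** *For every class $\mathcal C$ of bounded merge-width and every finite list $\Phi$ of first-order formulas, there is a constant $C$ such that $\mathrm{NDim}(H_{\mathcal C,\Phi}(V))\le Cn$ for all $V$. Consequently, the PAC bounds of Table 1 hold.*

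*Proof.* First consider one formula $\varphi$. The case $k=1$ is trivial. Otherwise apply Theorem 5.1 with $\epsilon=\frac14$, and let $P$ be the number of polynomials in $\Psi$. Suppose that $m\ge Dn$ tuples are shattered.

By averaging, each of their $2^m$ labelings is within Hamming distance $m/4$ of a labeling that $\Psi$ produces from some $f$ at which no polynomial vanishes. View $f$ as $Dn$ real variables. By Lemma 2.4, there are at most $(8ePm/(Dn))^{Dn}$ labelings of the latter kind. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ elements, so
$$2^{0.18m}\le\Big(\frac{8ePm}{Dn}\Big)^{Dn}.$$
Since $D$ and $P$ are constants, $m=O(n)$.

Now take a set that is N-shattered by $H_{\mathcal C,\Phi}(V)$. Assign each tuple to a formula on which its two labels differ. The tuples assigned to $\varphi_i$ are shattered by $H_{\mathcal C,\varphi_i}(V)$, so there are $O(n)$ tuples in total. Lemma 2.3 gives the sample bounds. ∎

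**Monadic second-order labels.** On colored binary trees, every monadic second-order formula with individual free variables is equivalent to a first-order formula in the ancestor relation, once a bounded number of node colors is added (Colcombet, 2007). Theorem 5.2 therefore covers such labels on trees. It also covers them on graphs of bounded treewidth or clique-width, which are interpretable in trees in this logic (Courcelle and Engelfriet, 2012). This gives the example of phylogenetic networks in Section 1.1.

**The boundary of linear sample complexity.** Call a class *linear* if $\mathrm{NDim}(H_{\mathcal C,\varphi}(V))=O(n)$ for every first-order formula $\varphi$, which may use any finite number of vertex colors.

**Theorem 5.3.**

1. *A subgraph-closed class of graphs is linear if and only if it has bounded expansion.*
2. *A hereditary class of ordered graphs is linear if it has bounded twin-width. Otherwise some formula has dimension at least $\binom n2$ for every $n$.*

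*Proof.* Sufficiency in both parts follows from Theorem 5.2.

For part 1, suppose that the expansion is unbounded. Then there are a number $r$ and graphs $F$ of unbounded average degree such that the class contains a subdivision of each $F$ with at most $r$ new vertices per edge (Nešetřil and Ossona de Mendez, 2012). Keep only the edges whose paths have the most common length, and pass to a subsequence. We may then assume that all paths have the same length $\lambda$.

Take $V=V(F)$, and let $\varphi(x,y)$ say that $x$ and $y$ are within distance $\lambda$. Deleting any set of paths stays within the class. Hence $E(F)$ is shattered, and the class is not linear.

For part 2, a hereditary class of ordered graphs of unbounded twin-width is not monadically dependent (Bonnet et al., 2024b). This means that a single formula $\varphi(x,y)$ with vertex colors defines every finite graph on a subset of some member. That formula shatters $\binom n2$ pairs. ∎

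## 6 Conclusion

A constant number of labels per point suffices to learn any first-order labeling of a hidden structure of bounded merge-width. We have shown that this condition is necessary for subgraph-closed classes and for hereditary classes of ordered graphs, but not for arbitrary classes. We also leave open whether every hereditary class with $2^{O(n)}$ isomorphism types on $n$ points has dimension $O(n)$.

## A Missing proofs from Section 3

Let $\Gamma_{-1}$ be empty. Let $\beta(v)$ be the first time at which $v$ has a neighbor, or $L$ if it never has one. Let $d_X$ be the largest number of time-$t$ classes that meet the $\Gamma_t$-neighborhood of a vertex of $X$, over all $t$. Define $d_Y$ in the same way. Since $d_X+d_Y\le2W$, Theorem 3.3 follows from the next lemma.

**Lemma A.1.** *Suppose that a system has width at most $W$ and $d_X+d_Y\le j$. Then it has a random guarded dendrogram $g$ with $2j+1$ guards such that:*

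1. *$g\ge\theta$ always;*
2. *each pair has $g(a,b)=\theta(a,b)$ with probability at least $(96W^2)^{-j}$;*
3. *all heights above a leaf $v$ lie in $[\beta(v),L]$.*

*Proof.* We use induction on $j$. Guards can be repeated, so it suffices to use at most $2j+1$. If the system has no edges, take a star of height $L$ and a guard with no open node. This covers $j=0$. Assume from now on that there is an edge.

**Step 1: the tree of first edges.** For $\beta(v)<L$, fix an edge $(x(v),y(v))\in X\times Y$ of $\Gamma_{\beta(v)}$ that contains $v$. For $\beta(v)=L$, put $x(v)=y(v)=v$. Thus $x(a)=a$ for $a\in X$, and $y(b)=b$ for $b\in Y$.

For $0\le t<L$, write $v\approx_t v'$ if either $v=v'$, or
$$\beta(v),\beta(v')\le t,\qquad [x(v)]_t=[x(v')]_t,\qquad [y(v)]_t=[y(v')]_t .$$
Let $\approx_{-1}$ be equality, and let $\approx_L$ have a single class. These equivalence relations are nested.

We refine them to a binary tree $\mathcal T$ on $X\cup Y$. To divide a $\approx_s$-class into $\approx_{s-1}$-classes, first split off the vertices with $\beta(v)=s$ one at a time. Divide the rest according to $[x(v)]_{s-1}$, and then according to $[y(v)]_{s-1}$, always by binary splits. The nodes created in this way have *level* $s$. Order the children arbitrarily, and mirror the whole tree with probability $\frac12$.

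For an internal node $z$, write $s(z)$ for its level, $Z$ for its leaf set, and $Z_0,Z_1$ for its left and right sides. Every $v\in Z$ has $\beta(v)\le s(z)$. Moreover,
$$[x(v)]_t\text{ and }[y(v)]_t\text{ do not depend on }v\in Z\quad\text{for }s(z)\le t<L. \tag{1}$$

**Step 2: blocks.** The *block* of $z$ is the restriction of the system to $X_z=X\cap Z_0$ and $Y_z=Y\cap Z_1$, with horizon $s(z)$. Its width is at most $W$. Its meeting time $\theta_z(a,b)$ equals $\theta(a,b)$ when this is less than $s(z)$, and is $\infty$ otherwise.

We claim that every block has $d_X+d_Y\le j-1$. If $z$ splits off a vertex with $\beta(v)=s(z)$, the block has no edges.

Suppose that $z$ splits according to $[x(v)]_{s(z)-1}$, and that $b\in Y_z$ has a neighbor at a time $t<s(z)$. Then $x(b)$ is a neighbor of $b$ in $\Gamma_t$. Its class contains no $a\in X_z$, because $x(a)=a$ and $z$ separates $a$ from $b$. So $d_Y$ decreases. In the remaining case, $d_X$ decreases by symmetry.

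**Step 3: thinning.** For $v\in Z$, define the set of *obstacles*
$$O(v,z)=\{\mathrm{LCA}_{\mathcal T}(v,u):\ u\notin Z,\ u\text{ is adjacent to }x(v)\text{ or }y(v)\text{ in }\Gamma_{s(z)-1}\}.$$
All obstacles are proper ancestors of $z$. We claim that $|O(v,z)|\le2W^2$.

Put $t=s(z)-1$, and choose one witness $u$ for each obstacle. Any two witnesses are separated by a node of level at least $s(z)$, so they are not $\approx_t$-equivalent. Each has $\beta(u)\le t$. Hence the pairs $([x(u)]_t,[y(u)]_t)$ are distinct. If $u$ is adjacent to $x(v)$, then both $x(u)$ and $y(u)$ lie within distance $2$ of $x(v)$ in $\Gamma_t$. There are at most $W^2$ such witnesses, and likewise for $y(v)$. This proves the claim.

*Select* each internal node independently with probability $1/(8W^2)$. For a selected node $z$, let
$$M(z)=\{v\in Z:\ \text{no node of }O(v,z)\text{ is selected}\}.$$
We claim that if $z$ and a proper ancestor $z'$ are both selected, then
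$$M(z)\subseteq M(z')\quad\text{or}\quad M(z)\cap M(z')=\emptyset. \tag{2}$$

Let $v,v'\in M(z)$, and suppose $v\notin M(z')$. Then a cell of time $t<s(z')$ joins $x(v)$ or $y(v)$ to some $u\notin Z'$ for which $\mathrm{LCA}_{\mathcal T}(v,u)$ is selected. Since $v\in M(z)$, we have $t\ge s(z)$. By (1), the same cell joins $x(v')$ or $y(v')$ to $u$. Also $\mathrm{LCA}_{\mathcal T}(v',u)=\mathrm{LCA}_{\mathcal T}(v,u)$. Thus $v'\notin M(z')$, which proves (2).

**Step 4: gluing.** Discard the empty sets $M(z)$. By (2), each remaining $M(z)$ is partitioned into *atoms*: the maximal sets $M(\tilde z)\subseteq M(z)$ with $\tilde z$ strictly below $z$, and the leftover singletons. Among equal sets we use the highest $\tilde z$. Each atom lies on one side of $z$. In every atom that meets $X_z\cup Y_z$, choose a *representative* from this intersection.

Consider an atom $M(\tilde z)$. Since $z$ is selected, none of its vertices has an edge in the block of $z$ before time $s(\tilde z)$. By (1), its vertices in that block lie in a single class from time $s(\tilde z)$ on. Hence, for $a\in X_z\cap M(z)$ and $b\in Y_z\cap M(z)$ with representatives $\bar a,\bar b$,
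$$\theta_z(a,b)=\theta_z(\bar a,\bar b). \tag{3}$$

By induction, draw a guarded dendrogram $g_z$ with $2j-1$ guards for each selected block. We glue the dendrograms from the bottom up, building the tree on $M(z)$ as follows.

- Restrict the dendrogram of $g_z$ to the representatives.
- Replace each representative by the tree already built on its atom.
- Attach the result, and the trees of atoms without a representative, to a new root of height $s(z)$.

Finally, attach all maximal trees and unused vertices to a root of height $L$.

Heights increase toward the root. Indeed, the tree on an atom $M(\tilde z)$ has height $s(\tilde z)$, while property 3 of $g_z$ makes all heights above its representative at least $s(\tilde z)$. Property 3 also holds for the glued tree, because $\beta(v)\le s(z)$ and restricting a system cannot create an earlier edge.

For each $i$, glue the $i$-th guards in the same way, with the new roots not open. Add one further guard. In it, each $M(z)$ has an open root, whose left and right children collect the atoms in $Z_0$ and $Z_1$. No other nodes are open.

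Call the resulting guarded dendrogram $g^\ast$. It has $2j$ guards. Let $z=\mathrm{LCA}_{\mathcal T}(a,b)$. The pair $(a,b)$ passes the further guard exactly when
$$z\text{ is selected},\qquad a\in Z_0\cap M(z),\qquad b\in Z_1\cap M(z).$$
In that case $g^\ast(a,b)=g_z(\bar a,\bar b)$. The two vertices have at most $4W^2$ obstacles, so this event has probability at least
$$\frac12\cdot\frac1{8W^2}\cdot\frac12=\frac1{32W^2}.$$
By (3) and induction, $g^\ast(a,b)$ has the following properties:

- It is $\infty$ unless $\theta(a,b)<s(z)$.
- It is never less than $\theta(a,b)$.
- If $\theta(a,b)<s(z)$, it equals $\theta(a,b)$ with probability at least $p=(96W^2)^{-(j-1)}/(32W^2)$.

**Step 5: three candidates.** We let $g$ be one of three candidates, chosen uniformly. Each satisfies properties 1 and 3, and each handles one case for the pair $(a,b)$. Write $s=s(\mathrm{LCA}_{\mathcal T}(a,b))$.

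*Case 1: $\theta(a,b)<s$.* The candidate is $g^\ast$.

*Case 2: $ab\notin\Gamma_{s-1}$.* Use $\mathcal T$ as the dendrogram. For a node $z$ and $v\in Z$, give $z$ the least height $t$ such that $(t,[x(v)]_t)$ is a mark and some cell with time in $[s(z),t]$ contains $(x(v),y(v))$. If there is no such $t$, use height $L$. The only guard is $\mathcal T$, with the nodes of height less than $L$ open.

By (1), the heights are well defined. They increase toward the root and are at least the levels, which gives property 3. Also by (1), a cell of time at least $s$ contains $(x(a),y(a))$ exactly when it contains $(a,b)$. So this candidate is never below $\theta$. In Case 2 it is exact whenever $a$ is left of $b$, which has probability $\frac12\ge p$.

*Case 3: $ab\in\Gamma_{s-1}$ and $\theta(a,b)\ge s$.* Run Step 4 with every class marked, and keep only its $2j$ guards. Passing them implies $ab\in\Gamma_{s-1}$, and each such pair passes with probability at least $p$.

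Use $\mathcal T$ as the dendrogram. Give $z$ the least height $t\ge s(z)$ for which $(t,[x(v)]_t)$ is a mark of the original system, or $L$ if there is none. Add a guard that opens the nodes of height less than $L$. As before, properties 1 and 3 hold. In Case 3 the value is exact with probability at least $p$.

Every pair falls under one of the three cases, so it receives its exact value with probability at least $p/3=(96W^2)^{-j}$. ∎

## B Missing proofs from Section 4

### B.1 Locality

The *$q$-type* of a tuple is the set of formulas of rank at most $q$ that it satisfies. Over a finite signature there are finitely many $q$-types of tuples of a given length, and each is defined by one formula of rank $q$.

Distances are taken in the graph of related pairs. The *$r$-neighborhood* of a tuple is the substructure induced on the elements within distance $r$ of it, with the tuple distinguished. Two such structures are *$q$-equivalent* if their tuples have the same $q$-type. This equivalence is preserved by disjoint unions.

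We need a form of Gaifman's (1982) theorem whose parameters do not depend on the signature. We include the standard argument.

**Lemma B.1.** *For all $k,q$ there are $r,q'$ with the following property. In any finite structure with unary and binary relations, two tuples of length at most $k$ with $q'$-equivalent $r$-neighborhoods have the same $q$-type.*

*Proof.* For $q=0$ take $r=q'=0$. Let $r_1,q_1$ work for $(k+1,q-1)$. Put $\rho=2r_1+1$, $r=3\rho+r_1$ and $q'=k+q_1+4\rho$.

Distance at most $d$ can be expressed with rank $d$. The $q_1$-type of an $r_1$-neighborhood can be expressed with rank $q_1+r_1$. These bounds justify the transfers between $r$-neighborhoods below.

Let $\bar a,\bar a'$ satisfy the hypothesis. By symmetry and induction, it suffices to find, for each element $z$, an element $z'$ such that $\bar az$ and $\bar a'z'$ have $q_1$-equivalent $r_1$-neighborhoods. If $z$ is within distance $3\rho$ of $\bar a$, the existence of such an element transfers directly to $\bar a'$.

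Otherwise, call an element *similar* if its $r_1$-neighborhood is $q_1$-equivalent to that of $z$. By preservation under disjoint unions, any similar element at distance more than $\rho$ from $\bar a'$ will do. Suppose there is none.

Take a largest set of similar elements with pairwise distances greater than $2\rho$. All of them are within distance $\rho$ of $\bar a'$, so there are at most $k$. By transfer, an equally large set of this kind lies within distance $\rho$ of $\bar a$. Adding $z$ gives a larger one, a contradiction. ∎

### B.2 Types along a construction sequence

Take a construction sequence of $G$ with $L$ steps. Every radius used below depends only on $k$ and the rank of $\varphi$. We choose the sequence to have bounded width at the largest of them. "Bounded" always means bounded in terms of $\mathcal C$ and $\varphi$.

Let $G_t$ record the colors of elements, the colors of pairs resolved by time $t$, and one unary predicate for each current part. Types at time $t$ are taken in $G_t$. We use three facts about tuples of length at most $k$.

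**(T1)** *The $q$-type at time $t$ determines the $q$-type at time $t+1$, and also the $q$-type in $G$.* Indeed, $G_{t+1}$ is definable from $G_t$ without quantifiers, and so is $G$ from $G_L$.

**(T2)** *For each $q$ there are $q^\ast\ge q$ and $r^\ast$ such that, if $\mathrm{dist}_t(\bar b,\bar c)>r^\ast$, then the $q^\ast$-types of $\bar b$ and $\bar c$ determine the $q$-type of $\bar b\bar c$.* To see this, take $r,q'$ from Lemma B.1, and put $r^\ast=2r+1$ and $q^\ast=\max(q,q'+r)$. The $r$-neighborhood of $\bar b\bar c$ is then a disjoint union.

**(T3)** *For fixed $q$ and $\rho$, the tuples inside a $\mathrm{dist}_{t+1}$-ball of radius $\rho$ have a bounded number of $q$-types at time $t$.* Their neighborhoods from Lemma B.1 all lie in one ball of radius $\rho+r$. That ball meets a bounded number of parts at time $t+1$, and at most one more at time $t$. So only a bounded number of predicates occur in these neighborhoods.

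Let $q_k$ be the rank of $\varphi$, and put $q_{i-1}=q_i^\ast$. From now on, the *type* of a tuple of length $i$ means its $q_i$-type. Let $r\ge1$ be the largest of the corresponding radii $r^\ast$. By (T2), the types of two nonempty tuples at distance more than $r$ determine the type of their union. Put $R=kr$ and $Q=k+R+q_1$.

### B.3 Slots

For an element $a$ and $t<L$, let $F_t(a)$ be the set of triples $(I,i,\tau)$ of the following form. We have $i\in I\subseteq[k]$, and $\tau$ is the time-$t$ type of some tuple $(a_j)_{j\in I}$ with $a_i=a$ and $\mathrm{dist}_{t+1}(a,a_j)\le R$ for all $j\in I$.

By (T3), $|F_t(a)|\le S$ for a constant $S$. The time-$t$ $Q$-type of $a$ determines $F_t(a)$. Distances only decrease, so (T1) gives a *successor map* $F_t(a)\to F_{t+1}(a)$.

We give each $F_t(a)$ a linear *seniority* order, and place its members in distinct *slots* from $[S]$. At time $0$ we do this by a fixed rule. We pass from $t$ to $t+1$ as follows.

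- A member with a preimage inherits the slot and the relative seniority of its most senior preimage.
- The other members come last in seniority and receive unused slots, by a fixed rule.

A slot *expires at time $t$* if its occupant is not the most senior preimage of its successor.

The *state* of $a$ at time $t$ consists of its $Q$-type, this order and this slot assignment. It determines all later states. At each time, a $Q$-type gives rise to at most $(S!)^2$ states.

**Lemma B.2.** *Fix the state at time $t_1$ and a member of $F_{t_1}(a)$. These determine a list of distinct slots, called the itinerary of the member, with the following property. At every time $t_2\ge t_1$, its iterated successor occupies the first slot of the list that does not expire during $[t_1,t_2)$.*

*Proof.* Call a maximal chain of inheritances a *track*. A track keeps one slot and ends when that slot expires. The iterated successor leaves a track only when the track ends, and it then moves to a more senior track.

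Tracks created after $t_1$ are junior to all tracks present at $t_1$. Hence every visited track was present at $t_1$, and their slots are distinct. List these slots in the order visited. ∎

### B.4 The systems

Let $X$ and $Y$ be copies of the domain, partitioned at time $t$ by state. For $\rho\in\{r,R\}$, let the *$\rho$-cells* be all $(t,A,B)$ such that every pair in $A\times B$ has $\mathrm{dist}_{t+1}\le\rho$.

A radius-$2$ ball of the resulting graph $\Gamma_t$ lies in a $\mathrm{dist}_{t+1}$-ball of radius $2R$. By (T3), the width is bounded. This remains true for any subset of the cells.

For $a\ne b$, let $\sigma_\rho(a,b)$ be the last time $t$ with $\mathrm{dist}_t(a,b)>\rho$. It is symmetric in $a,b$ and lies in $[0,L)$.

**Lemma B.3.** *The first $\rho$-cell containing $(a,b)$ has time $\sigma_\rho(a,b)$.*

*Proof.* Put $t=\sigma_\rho(a,b)$. By definition, no earlier cell contains the pair. Step $t+1$ resolves some $P\times P'$. Take a path from $a$ to $b$ of length at most $\rho$ at time $t+1$. Let $u$ be the start of its first new edge, and let $u'$ be the end of its last new edge.

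Let $a',b'$ have the same time-$t$ states as $a,b$. The $Q$-type records distances up to $R$ to every part. So there are $v,v'$ in the parts of $u,u'$ with
$$\mathrm{dist}_t(a',v)\le\mathrm{dist}_t(a,u),\qquad \mathrm{dist}_t(v',b')\le\mathrm{dist}_t(u',b).$$
If one of $u,u'$ is in $P$ and the other is in $P'$, then $\mathrm{dist}_{t+1}(v,v')\le1$. Otherwise the path has at least two edges between $u$ and $u'$, while $\mathrm{dist}_{t+1}(v,v')\le2$. In both cases $\mathrm{dist}_{t+1}(a',b')\le\rho$. Hence $(t,[a]_t,[b]_t)$ is a cell. ∎

Give each $R$-cell $(t,A,B)$ a *tag* that records the following. A slot "over $A$" refers to the common state of the elements of $A$.

1. For each $i\in[k]$, the slot over $A$ of the unique member of the form $(\{i\},i,\tau)$.
2. The itinerary of each occupied slot over $A$.
3. A *join table*. Its input is a slot over $A$ holding $(I_1,i,\tau_1)$ and a slot over $B$ holding $(I_2,j,\tau_2)$, with $I_1,I_2$ disjoint. Let $\tau$ be the type of the union of tuples of these types at time-$t$ distance more than $r$. The output is the slot over $A$ of $(I_1\cup I_2,i,\tau)$, whenever this is defined.
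4. For each slot over $A$ holding a type of a full $k$-tuple, the truth value of $\varphi$.

Tags mention only slot numbers and truth values, so they range over a fixed finite set. We use the following systems.

- All $r$-cells, and separately all $R$-cells, with every class marked. Their meeting times are $\sigma_r$ and $\sigma_R$.
- For each tag, the $R$-cells with that tag, with every class marked. Comparing these meeting times reveals the tag of the first $R$-cell of any pair.
- For each slot, all $R$-cells, with a mark wherever that slot expires. Comparing this meeting time for $(a,b)$ with $\sigma_R(a,c)$ reveals whether the slot over $a$ expires during $[\sigma_R(a,b),\sigma_R(a,c))$.

### B.5 Proof of Theorem 4.1

Fix distinct $a_1,\dots,a_k$, and write $\sigma_{ij}=\sigma_R(a_i,a_j)$. We prove the following claim by induction on $|I|$.

*Claim. Let $i\in I\subseteq[k]$ and $l\ne i$, and put $t=\sigma_{il}$. Suppose that $\sigma_{ij}\le t$ for all $j\in I\setminus\{i\}$. Let $\tau$ be the time-$t$ type of $(a_j)_{j\in I}$. Then the comparisons determine the slot of $(I,i,\tau)$ in $F_t(a_i)$, by a rule independent of $G$.*

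The hypothesis ensures that this triple belongs to $F_t(a_i)$. If $|I|=1$, its slot is recorded in the tag of $(a_i,a_l)$.

Otherwise, choose the least $j\in I\setminus\{i\}$ that maximizes $\sigma_{ij}$, and put $t_1=\sigma_{ij}\le t$. Join two indices of $I$ when their points have $\mathrm{dist}_{t_1}\le r$. The comparisons determine this graph, since the condition says $\sigma_r<t_1$. Let $J$ be the component of $j$.

At time $t_1$, all points indexed by $J$ are within distance $(k-1)r$ of $a_j$, whereas $a_i$ is at distance more than $R$. So $i\notin J$. The induction hypothesis applies at time $t_1$ to the pair $(I\setminus J,\,i)$, and also to the pair $(J,\,j)$.

These two groups are at distance more than $r$. The join table in the tag of $(a_i,a_j)$ therefore gives the slot of their union in $F_{t_1}(a_i)$. The same tag gives its itinerary, and the comparisons tell which slots expire during $[t_1,t)$. Lemma B.2 now gives the slot at time $t$. This proves the claim.

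Apply the claim with $I=[k]$, $i=1$ and an $l$ that maximizes $\sigma_{1l}$. The tag of $(a_1,a_l)$ converts the resulting slot into the truth value of $\varphi$. ∎

## C Littlestone Dimension and Online Learning

**Theorem C.1.** *Under the assumptions of Theorem 5.2, the Littlestone dimension of $H_{\mathcal C,\Phi}(V)$ is $O(n\log n)$. There are online learners with $O(n\log n)$ mistakes in the realizable case, and with expected regret $O(\sqrt{Tn\log n})$ over $T$ rounds in the agnostic case.*

*Proof.* There are at most $n^k$ inputs, and each formula gives a class of VC dimension $O(n)$. By the Sauer–Shelah lemma, $H=H_{\mathcal C,\Phi}(V)$ has $2^{O(n\log n)}$ members. Both the Littlestone dimension and the mistake bound of the halving algorithm are at most $\log_2|H|$. Randomized weighted majority has expected regret $O(\sqrt{T\log|H|})$ (Littlestone and Warmuth, 1994). ∎
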